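# EXTENSIONS OF RESOLVENTS FROM CONVEX NONEXPANSIVE RETRACTS IN SEPARABLE SUPERREFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we consider an accretive operator $A$ such that $\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA)$, where $C$ is a closed convex nonexpansive retract of a Banach space $E$. We prove that, if $E$ is separable and superreflexive, then the resolvents of $A$ agree on $C$ with those of an $m$-accretive operator having the same zeroes. The norm need not be smooth or strictly convex. The conclusion fails in the space of convergent sequences. The proof rests on a version of Mazur's lemma for Lipschitz mappings into superreflexive spaces.

*2020 Mathematics Subject Classification:* 47H06, 47H09, 46B20, 47J25.

*Key words and phrases:* accretive operator, range condition, nonexpansive retract, resolvent, superreflexive space, strong convergence.

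## 1. Introduction

Let $E$ be a real Banach space and $A\subset E\times E$ be an accretive operator with resolvents $J_r=(I+rA)^{-1}$. Suppose that $P$ is a nonexpansive retraction of $E$ onto a nonempty closed convex set $C$ and that

$$\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA).\tag{1.1}$$

In this setting, Cho, Zhou and Kim [3], following Kamimura, Khan and Takahashi [7], approximated zeroes of $A$ by the schemes

$$x_{n+1}=\alpha_nu+\beta_nJ_{r_n}x_n+\gamma_nPe_n\tag{1.2}$$

and

$$x_{n+1}=\alpha_nx_n+\beta_nJ_{r_n}x_n+\gamma_nPe_n,\tag{1.3}$$

where $u,x_0\in C$ and the coefficients are nonnegative with sum one. They studied (1.2) in reflexive spaces with a uniformly Gâteaux differentiable norm, and (1.3) in uniformly convex spaces with a Fréchet differentiable norm or Opial's condition.

The case $C=E$ is that of an $m$-accretive operator. The schemes, however, evaluate the resolvents only on $C$, so it is natural to ask whether the retract provides any real generality.

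**Question.** Is there an $m$-accretive operator $B\subset E\times E$, with the same zeroes as $A$, such that

$$(I+rB)^{-1}x=J_rx\qquad\text{for all }x\in C,\ r>0\,?\tag{1.4}$$

Each $J_r|_C$ has the nonexpansive extension $J_rP$. The difficulty is that, when $P$ is nonlinear, these extensions need not be the resolvents of one operator.

In Hilbert spaces, every accretive operator has an $m$-accretive extension, by Minty [8]. Calvert [2] and Crandall and Liggett [4] showed that this fails in other Banach spaces. The closest earlier work is that of Reich [10]–[12]. He studied extension problems and, in reflexive spaces with a uniformly Gâteaux differentiable norm, related $m$-accretive operators to nonexpansive semigroups on nonexpansive retracts. For those spaces we regard the positive answer as essentially known. The method there is to prove that approximate resolvents converge strongly. Without smoothness, they may have no strongly convergent subsequence (Example 5.3).

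In this paper, we prove the following:

(i) If $E$ is separable and superreflexive, then the answer is positive, and we can have $\overline{D(B)}=\overline{D(A)}$ (Theorem 4.2). This covers every separable uniformly convex space and every equivalent norm on such a space.

(ii) If $E$ is superreflexive and smooth, separable or not, then $A$ itself has exactly one $m$-accretive extension with domain in $C$ (Theorem 4.3). No uniformity of the smoothness is assumed.

(iii) The answer is negative in the space $c$ of convergent sequences, even for a linear $A$ (Example 5.1). In (i) we cannot require $A\subset B$, even in dimension four (Example 5.2).

We do not settle the question for general reflexive spaces, or for superreflexive spaces that are neither separable nor smooth.

The idea is to use the retraction at many scales at once. This gives approximate resolvents which are Lipschitz functions of the weights assigned to the scales. A nonlinear form of Mazur's lemma (Theorem 3.1) then selects weights for which they converge strongly. Its proof combines a concentration inequality of Kalton and Randrianarivony [6] with a transfinite averaging procedure, in the spirit of the repeated averages of Argyros, Mercourakis and Tsarpalias [1].

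## 2. Preliminaries

All spaces are real, and $\mathbb N=\{1,2,\dots\}$. A *nonexpansive retraction* of $E$ onto $C$ is a 1-Lipschitz mapping $P:E\to C$ which fixes each point of $C$. An operator $A\subset E\times E$ is *accretive* if

$$\|y-y'\|\le\|y-y'+r(a-a')\|$$

for all $(y,a),(y',a')\in A$ and $r>0$. It is *$m$-accretive* if also $R(I+rA)=E$ for all $r>0$. We use the following standard facts. An accretive operator with $R(I+A)=E$ is $m$-accretive. An $m$-accretive operator is closed and has no proper accretive extension.

We write $A_r=(I-J_r)/r$, so that $A_rx\in AJ_rx$. Under (1.1), we have $J_rx\to x$ as $r\to0$ for every $x\in\overline{D(A)}$.

The space $E$ is *smooth* if its norm is Gâteaux differentiable at each $x\ne0$. The derivative is then $Jx/\|x\|$, where $J$ is the normalized duality mapping, and accretivity means that $\langle a-a',J(y-y')\rangle\ge0$. The norm is *uniformly Gâteaux differentiable* if, in each fixed direction, the difference quotients converge uniformly on the unit sphere.

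A Banach space is *superreflexive* if it has an equivalent uniformly convex norm. Such a space is reflexive. We need the following form of Pisier's renorming theorem.

**Lemma 2.1.** ([9]) *A Banach space is superreflexive if and only if it has an equivalent norm such that, for some $p\in(1,2]$ and $K>0$,*

$$\|u+v\|^p+\|u-v\|^p\le2\|u\|^p+K^p\|v\|^p\quad\text{for all }u,v.\tag{2.1}$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded mapping $h$ from $\mathbb N^k$ into a reflexive space, put

$$\operatorname{Lim}_m h(m)=\text{w-}\lim_{m_1\to\mathcal U}\cdots\ \text{w-}\lim_{m_k\to\mathcal U}h(m_1,\dots,m_k).$$

This operation is linear, and its value lies in the closed convex hull of the range of $h$. The value does not change if we insert, in any position, a variable on which $h$ does not depend.

The next lemma is a variant of the concentration inequality in [6]. We include its proof.

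**Lemma 2.2.** *Let $X$ be a Banach space satisfying (2.1). Let $h:\mathbb N^k\to X$ satisfy $\|h(m)-h(m')\|\le d_i$ whenever $m$ and $m'$ differ only in the $i$-th coordinate. Then, for all $N\in\mathbb N$ and $\varepsilon>0$, there is $m$ with $m_1,\dots,m_k\ge N$ such that*

$$\|h(m)-\operatorname{Lim}h\|^p\le K^p\sum_{i=1}^kd_i^p+\varepsilon .$$

*Proof.* Let $h_i(m_1,\dots,m_i)$ be the iterated weak limit in the last $k-i$ variables. Thus $h_0=\operatorname{Lim}h$ and $h_k=h$. Suppose that $m_1,\dots,m_{i-1}$ have been chosen, and put

$$u=h_{i-1}(m_1,\dots,m_{i-1})-h_0,\qquad v_n=h_i(m_1,\dots,m_{i-1},n)-h_{i-1}(m_1,\dots,m_{i-1}).$$

Then $v_n\to0$ weakly along $\mathcal U$. By the weak lower semicontinuity of the norm, $\|v_n\|\le d_i$ and $\lim_{\mathcal U}\|u-v_n\|\ge\|u\|$. Hence (2.1) gives

$$\lim_{\mathcal U}\|u+v_n\|^p\le\|u\|^p+K^pd_i^p .$$

Choose $m_i\ge N$ such that $\|u+v_{m_i}\|^p\le\|u\|^p+K^pd_i^p+\varepsilon/k$. After $k$ such choices we have the conclusion. □

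## 3. Strong convergence theorems

Let $\Delta$ be the set of finitely supported sequences $\theta=(\theta_n)_{n\ge1}$ with $\theta_n\ge0$ and $\sum_n\theta_n=1$, equipped with the $\ell^1$ distance. Put

$$\Delta_N=\{\theta\in\Delta:\theta_n=0\text{ for all }n<N\}.$$

For a mapping $z(\theta)=\sum_n\theta_nx_n$ with $\{x_n\}$ bounded, the following theorem is the familiar consequence of Mazur's lemma.

**Theorem 3.1.** *Let $X$ be a superreflexive Banach space and $z:\Delta\to X$ be a Lipschitz mapping. Then there are $\theta^k\in\Delta_k$, $k\ge1$, such that $\{z(\theta^k)\}$ converges strongly.*

*Proof.* Since $\Delta$ is separable, we may assume that $X$ is separable. After renorming $X$ and scaling $z$, we may also assume (2.1) and

$$\|z(\theta)-z(\theta')\|\le\tfrac12\|\theta-\theta'\|_1.\tag{3.1}$$

Put $\kappa=1-1/p$. For each countable ordinal $\xi>0$, fix ordinals $\xi[n]<\xi$, $n\in\mathbb N$, such that every $\eta<\xi$ satisfies $\eta\le\xi[n]$ for all large $n$.

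A *labelled partition* $\sigma$ is a partition of $[0,1)$ into finitely many half-open intervals $I_1,\dots,I_k$, listed from left to right. Each interval is of one of two kinds:

- a *settled* interval carries a positive integer, called its *index*;
- a *pending* interval carries a countable ordinal, called its *rank*.

Let $\mu(\sigma)$ be the largest length of a pending interval, and let $H(\sigma)$ be the successor of the largest rank. Both are defined to be $0$ if no interval is pending.

For $m\in\mathbb N^k$, define a labelled partition $\sigma[m]$ as follows.

- If $I_i$ is settled, it is left unchanged.
- If $I_i$ is pending of rank $0$, it becomes settled with index $m_i$.
- If $I_i$ is pending of rank $\xi>0$, it is cut into $m_i$ equal pending intervals of rank $\xi[m_i]$.

If $H(\sigma)>0$, then $H(\sigma[m])<H(\sigma)$. If all $m_i\ge N$, then $\mu(\sigma[m])\le\mu(\sigma)/N$.

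We define a point $\bar z(\sigma)$ of the bounded set $\overline{\mathrm{co}}\,z(\Delta)$ by transfinite recursion on $H(\sigma)$. If $H(\sigma)=0$, put $\bar z(\sigma)=z(\theta)$, where $\theta_n$ is the total length of the intervals with index $n$. Otherwise, put

$$\bar z(\sigma)=\operatorname{Lim}_m\bar z(\sigma[m]).\tag{3.2}$$

Note that (3.2) also holds when $H(\sigma)=0$. We divide the rest of the proof into four steps.

*Step 1. Suppose that an interval $I$ is a union of intervals of $\sigma$ and also a union of intervals of $\tau$, and that $\sigma$ and $\tau$ have the same intervals and labels outside $I$. Then*

$$\|\bar z(\sigma)-\bar z(\tau)\|\le|I|.$$

We use transfinite induction on $\max\{H(\sigma),H(\tau)\}$. If this is $0$, the corresponding points of $\Delta$ are at distance at most $2|I|$, and (3.1) applies.

Otherwise, let $a$ and $e$ be the lists of variables attached to the common intervals on the left and on the right of $I$. Let $b$ and $b'$ be the lists attached to the intervals of $\sigma$ and of $\tau$ inside $I$. Inserting the unused variables in (3.2), we obtain

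$$\bar z(\sigma)-\bar z(\tau)=\operatorname{Lim}_{(a,b,b',e)}\big(\bar z(\sigma[a,b,e])-\bar z(\tau[a,b',e])\big).$$

The two labelled partitions on the right agree outside $I$, and the maximum of their values of $H$ is smaller. By the induction hypothesis, each difference on the right has norm at most $|I|$. The same bound holds for the limit.

*Step 2. For every $\sigma$ and every $N$, there is $m$ with all $m_i\ge N$ such that*

$$\|\bar z(\sigma[m])-\bar z(\sigma)\|\le2K\mu(\sigma)^\kappa.\tag{3.3}$$

*If all intervals of $\sigma$ are pending, then for every $N$,*

$$\operatorname{dist}\big(\bar z(\sigma),z(\Delta_N)\big)\le\frac{2K}{1-2^{-\kappa}}\,\mu(\sigma)^\kappa.\tag{3.4}$$

We may assume that $\mu(\sigma)>0$. By Step 1, changing $m_i$ changes $\bar z(\sigma[m])$ by at most $|I_i|$. It has no effect if $I_i$ is settled. Since

$$\sum_{I_i\text{ pending}}|I_i|^p\le\mu(\sigma)^{p-1},$$

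Lemma 2.2 gives (3.3).

For (3.4), assume that $N\ge2$ and apply (3.3) repeatedly. Each application divides $\mu$ by at least two and strictly decreases the ordinal $H$. After finitely many applications, all intervals are settled, with indices at least $N$. Summing the bounds (3.3) gives (3.4).

*Step 3. Let $S_\xi$ be the set of labelled partitions whose intervals are all pending and of rank at least $\xi$. Let $F_\xi$ be the norm closure in $X\times\mathbb R$ of*

$$\{(\bar z(\sigma),\mu(\sigma)):\sigma\in S_\xi\}.$$

*Then $F_\eta=F_{\eta+1}$ for some countable ordinal $\eta$.*

The sets $F_\xi$ are nonempty and decreasing. If the assertion were false, then for each countable ordinal $\xi$ some member of a fixed countable base of $X\times\mathbb R$ would meet $F_\xi$ and miss $F_{\xi+1}$. Different ordinals would give different members, which is impossible.

*Step 4. The required sequence exists.*

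We construct $\sigma_k\in S_\eta$ with $\mu(\sigma_k)\le2^{-k}$, starting from any $\sigma_0\in S_\eta$. Given $\sigma_k$, Step 3 provides $\tau\in S_{\eta+1}$ such that

$$\|\bar z(\tau)-\bar z(\sigma_k)\|\le2^{-k},\qquad\mu(\tau)\le2^{1-k}.$$

Choose $N\ge4$ so that $\xi[n]\ge\eta$ for all $n\ge N$ and for each of the finitely many ranks $\xi$ occurring in $\tau$. Put $\sigma_{k+1}=\tau[m]$, with $m$ given by (3.3). Then $\sigma_{k+1}\in S_\eta$, $\mu(\sigma_{k+1})\le2^{-k-1}$ and

$$\|\bar z(\sigma_{k+1})-\bar z(\sigma_k)\|\le2^{-k}+2K\,2^{(1-k)\kappa}.$$

Hence $\{\bar z(\sigma_k)\}$ is a Cauchy sequence. By (3.4), there are $\theta^k\in\Delta_k$ with $z(\theta^k)-\bar z(\sigma_k)\to0$. Therefore $\{z(\theta^k)\}$ converges strongly. □

One sequence of weights can serve countably many mappings.

**Corollary 3.2.** *Let $X$ be superreflexive and $z_j:\Delta\to X$, $j\ge1$, be Lipschitz mappings. Then there are $\theta^k\in\Delta_k$ such that $\{z_j(\theta^k)\}_k$ converges strongly for every $j$.*

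*Proof.* Renorm $X$ so that (2.1) holds. Then $\ell^p(X)$ satisfies (2.1), and so it is superreflexive. Each $z_j$ is bounded. If $\varepsilon_j>0$ decreases sufficiently fast, then $z=(\varepsilon_jz_j)_j$ is a Lipschitz mapping of $\Delta$ into $\ell^p(X)$. Apply Theorem 3.1 to $z$. □

## 4. Extension theorems

We first construct the approximate resolvents. Let $E$ be any Banach space, $P$ be a nonexpansive retraction onto a nonempty closed convex set $C$, and $A$ be an accretive operator satisfying (1.1). Put $\lambda_n=2^{-n}$. For $\theta\in\Delta$, $y\in C$ and $b\in E$, define

$$g_\theta(y,b)=\sum_n\theta_n\frac{P(y+\lambda_nb)-y}{\lambda_n},\tag{4.1}$$

and let

$$B_\theta=\{(y,b)\in D(A)\times E:\ g_\theta(y,b)\in Ay\}.$$

**Lemma 4.1.** *Let $\theta\in\Delta_N$ and $s\ge\lambda_N$. Then the following hold:*

(i) *$\|y-y'\|\le\|y-y'+s(b-b')\|$ for all $(y,b),(y',b')\in B_\theta$.*

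(ii) *$(J_sv,A_sv)\in B_\theta$ for all $v\in C$.*

(iii) *For each $x\in E$, there is a unique point $R_\theta x$ with $(R_\theta x,x-R_\theta x)\in B_\theta$. The mapping $R_\theta:E\to D(A)$ is nonexpansive.*

(iv) *For each $x\in E$, the mapping $\theta\mapsto R_\theta x$ is Lipschitz on $\Delta$.*

*Proof.* Put $t=(\sum_n\theta_n/\lambda_n)^{-1}$ and $w_n=t\theta_n/\lambda_n$. Then $\sum_nw_n=1$, $\sum_nw_n\lambda_n=t$, and

$$y+tg_\theta(y,b)=\sum_nw_nP(y+\lambda_nb)\in C.\tag{4.2}$$

(i) Let $\psi(\lambda)=\|y-y'+\lambda(b-b')\|$. The accretivity of $A$, (4.2) and the nonexpansiveness of $P$ give $\psi(0)\le\sum_nw_n\psi(\lambda_n)$. Hence $\psi(0)\le\psi(\lambda_n)$ for some $n\ge N$. Since $\psi$ is convex and $s\ge\lambda_n$, we have $\psi(0)\le\psi(s)$.

(ii) For $n\ge N$, the point $J_sv+\lambda_nA_sv$ lies on the segment from $J_sv$ to $v$, so it is fixed by $P$. Thus $g_\theta(J_sv,A_sv)=A_sv\in AJ_sv$.

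(iii) Define $T:C\to C$ by

$$Ty=y+tg_\theta(y,x-y)=\sum_nw_nP\big((1-\lambda_n)y+\lambda_nx\big).$$

This is a contraction with constant $1-t$. We have $(y,x-y)\in B_\theta$ if and only if $y=J_tTy$. The contraction principle, applied to $J_tT:C\to C$, gives existence and uniqueness. By (i) with $s=1$, the mapping $R_\theta$ is nonexpansive.

(iv) By (ii), $R_\theta=J_1$ on $C$. Hence, for every $\theta\in\Delta$,

$$\|x-R_\theta x\|\le M:=2\|x-Px\|+\|Px-J_1Px\|.$$

Let $\theta'\in\Delta$, $y=R_\theta x$ and $y'=R_{\theta'}x$. Since $Py'=y'$, each quotient in (4.1), evaluated at $(y',x-y')$, has norm at most $M$. By the accretivity of $A$,

$$\begin{aligned}\|y-y'\|&\le\|y+tg_\theta(y,x-y)-y'-tg_{\theta'}(y',x-y')\|\\&\le\|Ty-Ty'\|+t\|g_\theta(y',x-y')-g_{\theta'}(y',x-y')\|\\&\le(1-t)\|y-y'\|+tM\|\theta-\theta'\|_1 .\end{aligned}$$

Therefore $\|y-y'\|\le M\|\theta-\theta'\|_1$. □

We now answer the question of the introduction.

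**Theorem 4.2.** *Let $E$ be a separable superreflexive Banach space, $C$ be a nonempty closed convex nonexpansive retract of $E$, and $A\subset E\times E$ be an accretive operator satisfying (1.1). Then there is an $m$-accretive operator $B\subset E\times E$ such that*

(i) *$(I+rB)^{-1}x=J_rx$ for all $x\in C$ and $r>0$,*

(ii) *$\overline{D(B)}=\overline{D(A)}$,*

(iii) *$B^{-1}0=A^{-1}0$.*

*Proof.* By Lemma 4.1(iv) and Corollary 3.2, there are $\theta^k\in\Delta_k$ such that $\{R_{\theta^k}x\}$ converges strongly for each $x$ in a countable dense subset of $E$. The mappings $R_{\theta^k}$ are nonexpansive, so the strong limit

$$Qx=\lim_{k\to\infty}R_{\theta^k}x$$

exists for every $x\in E$. Put

$$B=\{(Qx,x-Qx):x\in E\}.$$

For each fixed $s>0$, Lemma 4.1(i) applies to $B_{\theta^k}$ for all large $k$. Passing to the limit, we see that $B$ is accretive. Since $R(I+B)=E$, it is $m$-accretive.

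Let $x\in C$ and $r>0$. By Lemma 4.1(ii), we have $R_{\theta^k}(J_rx+A_rx)=J_rx$ for all large $k$. Hence $(J_rx,A_rx)\in B$, which proves (i).

Clearly $D(B)\subset\overline{D(A)}$. If $x\in D(A)$, then $J_rx\in D(B)$ and $J_rx\to x$ as $r\to0$. This proves (ii).

Finally, the zeroes of both operators lie in $C$. By (i), both zero sets equal the set of fixed points of $J_1$ in $C$. This proves (iii). □

In smooth spaces the conclusion is stronger. Case (b) below is included for completeness. Its treatment uses the asymptotic centre method of Reich [11], [12] and Takahashi and Ueda [13].

**Theorem 4.3.** *Suppose that either*

(a) *$E$ is superreflexive and smooth, or*

(b) *$E$ is reflexive and its norm is uniformly Gâteaux differentiable.*

*Let $C$ be a nonempty closed convex nonexpansive retract of $E$ and $A$ be an accretive operator satisfying (1.1). Then there is exactly one $m$-accretive operator $B$ with $A\subset B$ and $D(B)\subset C$. It has the properties* (i)–(iii) *of Theorem 4.2.*

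*Proof.* Let $B$ be the set of all pairs $(y,x-y)$ such that $x\in E$ and $y$ is the strong limit of $\{R_{\theta^k}x\}$ for some sequence $\theta^k\in\Delta_k$. The sequence may depend on $x$. Then $D(B)\subset\overline{D(A)}$.

*Step 1. $R(I+B)=E$.*

In case (a), this follows from Theorem 3.1 and Lemma 4.1(iv).

In case (b), fix $x\in E$ and put $y_n=R_{\delta_n}x$, where $\delta_n\in\Delta_n$ is the $n$-th unit vector. The sequence $\{y_n\}$ is bounded, so the continuous coercive convex function

$$\phi(v)=\lim_{\mathcal U}\|y_n-v\|$$

attains its minimum on $E$. Since $\phi\circ P\le\phi$, it does so at a point $v\in C$. For $0<s<1$ and all large $n$, Lemma 4.1(i) and (ii) give

$$\|y_n-J_sv\|\le\|(1-s)(y_n-v)+s(x-v)\|.$$

Put $h=x-v$ and $t=s/(1-s)$. It follows that $\phi(v-th)\ge(1+t)\phi(v)$, and hence

$$\phi(v+th)+\phi(v-th)-2\phi(v)\ge t\phi(v).$$

If $\phi(v)>0$, uniform Gâteaux differentiability makes the left side $o(t)$ as $t\to0$, a contradiction. Thus $\phi(v)=0$, and a subsequence of $\{y_n\}$ converges strongly to $v$. So $(v,x-v)\in B$.

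*Step 2. If $A'$ is accretive and $A\subset A'\subset C\times E$, then*

$$\langle b-a,J(y-v)\rangle\ge0\quad\text{for all }(y,b)\in B,\ (v,a)\in A'.$$

We may assume that $y\ne v$. Choose $(y_k,b_k)\in B_{\theta^k}$, with $\theta^k\in\Delta_k$, converging strongly to $(y,b)$. For large $k$, put

$$d_k=y_k-v,\qquad f_k=Jd_k/\|d_k\|,\qquad a_k=g_{\theta^k}(y_k,b_k)\in Ay_k .$$

Since $A'$ is accretive, $\langle a_k-a,f_k\rangle\ge0$. Since $Pv=v$, we have

$$\langle P(y_k+\lambda_nb_k)-y_k,f_k\rangle\le\|d_k+\lambda_nb_k\|-\|d_k\|.$$

The difference quotients of a convex function are nondecreasing. Hence, for $s\ge\lambda_k$,

$$s\langle a_k,f_k\rangle\le\|d_k+sb_k\|-\|d_k\|.$$

We also have $-s\langle a,f_k\rangle\le\|d_k-sa\|-\|d_k\|$. Adding these inequalities and letting $k\to\infty$, we obtain

$$\|y-v+sb\|+\|y-v-sa\|-2\|y-v\|\ge0\quad\text{for all }s>0.$$

Divide by $s$ and let $s\to0$. The assertion follows from the smoothness of the norm at $y-v$.

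*Step 3. $B$ is the unique extension.*

By Zorn's lemma, there are maximal accretive operators among those $A'$ with $A\subset A'\subset C\times E$. Let $A'$ be any one of them. By Step 2 and maximality, $B\subset A'$.

Conversely, let $(v,a)\in A'$. By Step 1, there is $(y,b)\in B$ with $y+b=v+a$. The accretivity of $A'$ gives $(v,a)=(y,b)$. Thus $A'=B$, so $B$ is $m$-accretive and contains $A$.

Every $m$-accretive extension of $A$ with domain in $C$ is maximal, and therefore equals $B$. Property (i) follows from $A\subset B$, and (ii) and (iii) follow as in Theorem 4.2. □

**Remark.** Under either theorem, the sequences (1.2) and (1.3) and the set of zeroes are unchanged when $A$ is replaced by the $m$-accretive operator $B$. Theorem 4.3 covers the spaces of [3, Theorem 3.1] and the Fréchet differentiable case of [3, Theorem 4.3]. Theorem 4.2 covers the separable spaces in the remaining case, that of Opial's condition.

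When $C=\overline{D(A)}$, the retraction is also necessary for an extension with domain in $C$.

**Corollary 4.4.** *Let $E$ be superreflexive and either separable or smooth. Let $A$ be a nonempty accretive operator such that $C=\overline{D(A)}$ is convex and (1.1) holds. Then there is an $m$-accretive operator $B$ with $D(B)\subset C$ satisfying (1.4) if and only if $C$ is a nonexpansive retract of $E$.*

*Proof.* Sufficiency follows from Theorems 4.2 and 4.3. Conversely, the mappings $(I+n^{-1}B)^{-1}:E\to C$ are nonexpansive and converge to the identity on $C$. Hence they are pointwise bounded on $E$. Their pointwise weak limit along $\mathcal U$ is a nonexpansive retraction onto $C$. □

A mapping $T$ is *pseudo-contractive* if $I-T$ is accretive. For the mappings in [3, Corollaries 3.2 and 4.4], we obtain a true extension without smoothness.

**Corollary 4.5.** *Let $C$ be a nonempty closed convex nonexpansive retract of a separable superreflexive Banach space, and let $T:C\to C$ be continuous and pseudo-contractive. Then $I-T$ has an $m$-accretive extension $B$ with $D(B)=C$ whose zeroes are exactly the fixed points of $T$.*

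*Proof.* A continuous strongly pseudo-contractive self-mapping of a nonempty closed convex set has a fixed point [5]. Applying this to $y\mapsto(x+rTy)/(1+r)$ for $x\in C$, we see that $A=I-T$ satisfies (1.1).

Let $B$ be given by Theorem 4.2. For $x\in C$, the pairs $(J_rx,J_rx-TJ_rx)$ belong to $B$ and converge to $(x,x-Tx)$ as $r\to0$. Since $B$ is closed, it contains $I-T$. The other assertions follow from Theorem 4.2. □

## 5. Examples

First, some hypothesis on the space is needed, even if no condition is imposed on the domain or the zeroes of $B$.

**Example 5.1.** Let $E=c$ be the space of convergent sequences $x=(x_n)_{n\ge0}$ with the supremum norm and unit vectors $e_n$. Put

$$Y=\{x\in c_0:x_{2k+1}=-x_{2k}\text{ for all }k\},\qquad Z=\{x\in c_0:x_{2k}=0\text{ for all }k\},$$

and let $A=Y\times Z$. Since $\|y\|\le\|y+z\|$ for $y\in Y$ and $z\in Z$, the linear operator $A$ is accretive. Moreover, $R(I+rA)=Y+Z=c_0$. The closed convex set

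$$C=\{x\in c:|x_{2k}+x_{2k+1}|\le2^{-k}\text{ for all }k\}$$

satisfies $Y\subset C\subset c_0$, so (1.1) holds.

Let $\pi_k(s,t)$ be the median of the three numbers $s$ and $(s-t\pm2^{-k})/2$. This function is 1-Lipschitz for the maximum norm. It equals $(s-t+\rho)/2$, where $\rho$ is the point of $[-2^{-k},2^{-k}]$ nearest to $s+t$. Hence

$$(Px)_{2k}=\pi_k(x_{2k},x_{2k+1}),\qquad(Px)_{2k+1}=\pi_k(x_{2k+1},x_{2k})$$

defines a nonexpansive retraction of $c$ onto $C$.

Suppose that an $m$-accretive operator $B$ satisfies (1.4). Let $v=(I+B)^{-1}\mathbf 1$, where $\mathbf 1=(1,1,\dots)$. Fix $k$, and put $y=2(e_{2k}-e_{2k+1})\in Y$ and $z=2e_{2k+1}\in Z$. For small $r>0$, we have $y+rz\in C$ and $J_r(y+rz)=y$. Thus $(y,z)\in B$, and

$$\|v-y\|\le\|\mathbf 1-y-z\|=\|\mathbf 1-2e_{2k}\|=1 .$$

Therefore $v_{2k}\ge1$ and $v_{2k+1}\le-1$ for every $k$. This contradicts $v\in c$.

Next, without smoothness, (1.4) cannot be strengthened to $A\subset B$.

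**Example 5.2.** Let $E=\mathbb R^2\times\mathbb R\times\mathbb R$ with the norm

$$\|(y,s,t)\|=\max\Big\{|y+se_1|,\ \max_{|v|=1}|y\cdot v+tv_1^3|\Big\},$$

where $|\cdot|$ is the Euclidean norm of $\mathbb R^2$. Let $C=\mathbb R^2\times\{0\}\times\{0\}$. Then $P(y,s,t)=(y+se_1,0,0)$ is a projection of norm one onto $C$. Since $\|(y,s,0)\|\ge|y|=\|(y,0,0)\|$, the operator

$$A=C\times\{(0,s,0):s\in\mathbb R\}$$

is accretive and satisfies (1.1).

Suppose that $B\supset A$ is $m$-accretive. Put $w=(I+B)^{-1}(0,0,1)$ and write $Pw=(q,0,0)$. Let $|u|=1$ and $u_1\ne0$. Since $(I+B)^{-1}(-Nu,Nu_1,0)=(-Nu,0,0)$, we have, as $N\to\infty$,

$$N+q\cdot u\le\|w+(Nu,0,0)\|\le\|(Nu,-Nu_1,1)\|=N+u_1^3+o(1).$$

In the last equality, we use that the first term in the norm is $N|u_2|$ with $|u_2|<1$. Thus $q\cdot u\le u_1^3$. Replacing $u$ by $-u$ gives $q\cdot u=u_1^3$. The choice $u=e_1$ yields $q_1=1$, while the choices $u=(1,\pm1)/\sqrt2$ yield $q_1=1/2$. So $A$ has no $m$-accretive extension.

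Finally, the approximations of Section 4 need not converge if only one scale is used at a time.

**Example 5.3.** Let $E=\ell^2\times\mathbb R$ with the norm $\|y\|_2+|t|$. Let $C=\ell^2\times\{0\}$, and let $A$ be the zero operator on $C$. Define $\gamma:\mathbb R\to\ell^2$ by $\gamma(\lambda_n)=\lambda_ne_n/3$, with $\gamma$ affine between these points, zero on $(-\infty,0]$ and constant on $[1/2,\infty)$. Its Lipschitz constant is $\sqrt5/3<1$, so $P(y,t)=(y+\gamma(t),0)$ is a nonexpansive retraction onto $C$. By (4.1),

$$R_\theta(0,1)=\Big(\frac13\sum_n\theta_ne_n,\ 0\Big).$$

The single-scale approximations $R_{\delta_n}(0,1)=(e_n/3,0)$ have no strongly convergent subsequence. Here Theorem 3.1 reduces to Mazur's lemma for an orthonormal sequence.
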